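\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\usetikzlibrary{arrows.meta}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\perp\!\!\!\perp}
\DeclareMathOperator*{\avg}{avg}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{Limits on estimating a causal risk difference from a matched case-control sample and an exposure survey}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schnell \& Kenah (2024) motivate their graphical tools for multiple samples with a design in which an exposure survey and a case-control sample yield a risk ratio.
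The same design yields the marginal causal risk difference, even under matching, but through a formula that is not differentiable at the null.
We study what this costs.
Suppose that exposure and outcome are binary, that $d$ covariates control confounding and are uniformly distributed in every sample, and that the propensity score and risks are $s$-H\"older and bounded away from 0 and 1.
For $s<d/4$, we prove that no estimator based on $n$ cases and $n$ controls has worst-case error of smaller order than $n^{-3s/(2s+d)}/\log n$, however large the survey.
For $s\le1$ and a survey of size $n$, we construct an estimator with error $O(n^{-3s/(2s+d)})$ if $s<d/4$ and $O(n^{-1/2})$ if $s>d/4$, with no assumption on the size of the effect.
In the former case, adding an outcome sample gives the polynomially faster rate $n^{-4s/(4s+d)}$ known from cohort studies.
We also give lower bounds for matching on many strata and for exposures known to be harmful.
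\end{abstract}

\section{Introduction}

Combining samples can reveal causal effects that no one of them identifies.
\cite{schnell2024} extend the potential outcomes analysis of selection bias of \cite{kenah2023} to such studies, and remark that their identification arguments lead to plug-in estimators.
Their motivating example combines a survey of exposure with a case-control sample to obtain a risk ratio.
Their case-cohort example also includes a sample in which the outcome is measured, and yields the causal risks.
It is natural to ask how much of the second result can be had from the first design.

Work on risk differences in case-control studies usually relies on outside information about the outcome, such as its prevalence or bounds on it \citep{king2002,vanderlaan2008}.
\cite{hsieh1985} show that the population distribution of the regressors can take the place of the prevalence when they are associated with the outcome.
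\citet[Example~1]{graham2024} treat a covariate-specific version of this argument, with a misclassified outcome in the role of exposure, within a general efficiency theory for data fusion.
They assume that the two variables are dependent given the covariates.
In our setting, that would assume the existence of the effect under study.

Without this assumption, the prevalence is a weakly identified nuisance function.
\cite{bennett2022} obtain root-$n$ inference for linear functionals of such functions under a strong identification condition and restrictions on the complexity of the nuisance classes.
\cite{graham2026} show that a weakly identified ratio multiplied by a vanishing weight can destroy pathwise differentiability.
The risk difference has this form, and we know of no earlier minimax analysis of it in this design.

The benchmark comes from smooth functionals of $s$-H\"older functions of $d$ variables.
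A second-order expansion leaves a remainder of order $n^{-3s/(2s+d)}$, which is negligible when $s>d/4$ \citep[for densities on the line]{birge1995}.
Below that threshold, \cite{kerkyacharian1996} reach the faster rate $n^{-4s/(4s+d)}$ for $d=1$ by also estimating the cubic term.
\cite{robins2009,robins2017} establish the latter rate for causal means in cohort studies, under smoothness conditions on the covariate density.

Our aim is to locate the limit of the two-sample design.
For matched samples with uniform covariates and $s$-H\"older propensity score and risks, we show that when $s<d/4$ no estimator can improve on the order $n^{-3s/(2s+d)}$ by more than a logarithm.
For $s\le1$ we show that this order is attained, and that the root-$n$ rate is attained when $s>d/4$, uniformly over effects that may vanish or change sign anywhere.
In this range, omitting the outcome sample leaves the threshold for root-$n$ estimation unchanged but worsens the exponent below it.

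\section{Identification from a survey and a case-control sample}

\subsection{The design}

\begin{figure}
\centering
\begin{tikzpicture}[-Latex,semithick]
\node (k) at (0,0) {$K$};
\node (a) at (2,0) {$A\mid b$};
\node (y) at (4.2,0) {$Y^b$};
\node (s) at (4.2,-1.5) {$S^b_{\{K,A,Y\}}$};
\node at (0,-1.5) {$S_{\{K,A\}}$};
\path (k) edge (a);
\path (a) edge (y);
\path (k) edge[bend left=30] (y);
\path (k) edge (s);
\path (y) edge (s);
\end{tikzpicture}
\caption{The design in the notation of \cite{schnell2024}. The survey is a simple random sample. Selection into the case-control sample depends on the outcome and the covariates.}
\label{fig:design}
\end{figure}

Let $A$ be a binary exposure, $Y$ a binary outcome, and $K$ a vector of baseline covariates.
We assume consistency and $Y^a\ind A\mid K$.
Define the following functions of $K$, all taking values in $(0,1)$:
\begin{align*}
q&=\P[A=1\mid K], & \mu_a&=\P[Y^a=1\mid K],\\
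\pi&=\P[Y=1\mid K], & q_y&=\P[A=1\mid Y=y,K].
\end{align*}
The target is the marginal causal risk difference $\psi=\E[\tau(K)]$, where $\tau=\mu_1-\mu_0$.

The survey in Figure~\ref{fig:design} reveals the law of $(K,A)$.
The case-control sample, which is not linked to the survey, reveals the law of $(K,A,Y)$ among those selected.
Its selection probability is an unknown positive function of $(K,Y)$.
The separable case-control condition of \cite{schnell2024} holds given $K$, so $q_0$ and $q_1$ are identified.

\subsection{Which marginal effects are identified}

Put $t=q_1-q_0$, $u=q-q_0$, and $w(q)=1/\{q(1-q)\}$.
The law of total probability gives $q=\pi q_1+(1-\pi)q_0$.
The conditional covariance of $A$ and $Y$ equals both $\pi(1-\pi)t$ and $q(1-q)\tau$.
Hence
\begin{equation}\label{eq:basic}
u=\pi t,\qquad \tau=w(q)\,t\,\pi(1-\pi).
\end{equation}
The prevalence $\pi$ is lost where $t=0$, but there $\tau=0$.
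This gives an elementary starting point.

\begin{proposition}[Identification]\label{prop:id}
At every law, $\psi=\E[w(q)\,u(t-u)/t]$, with $0/0=0$.
A function of the two marginal causal risks is identified at every law only if it depends on them through their difference.
\end{proposition}

The formula follows from \eqref{eq:basic}.
For the converse, fix risks $R_0,R_1\in(0,1)$ and let $K$ be binary with $\P[K=0]=\gamma$ small.
Take $q\equiv1/2$, $\mu_a(0)=m$, and $\mu_a(1)=(R_a-\gamma/2)/(1-\gamma)$, and select subjects with $Y=y$ with probability proportional to $1/\P[Y=y\mid K]$.
Neither observed law depends on $m\in(0,1)$, while the marginal risks are $R_a+\gamma(m-1/2)$.
An identified function is therefore locally constant, and so constant, on each segment on which $R_1-R_0$ is fixed.

The map $(t,u)\mapsto u(t-u)/t$, extended by zero where $u(t-u)\le0$, is Lipschitz.
It is homogeneous of degree one and nonlinear, so it has no derivative at the null $t=u=0$.

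\section{Limits on estimation}

\subsection{A lower bound}

\begin{condition}[Matched sampling]\label{cnd:sampling}
We observe $(K,A)$ in three independent random samples of size $n$: the survey, the cases, and the controls.
In each, as in the population, $K$ is uniform on $[0,1]^d$.
The exposure probabilities given $K$ are $q$, $q_1$, and $q_0$, respectively.
\end{condition}

This describes frequency matching of cases and controls to the population.
The selection probabilities are then proportional to $1/\P[Y=y\mid K]$ and remain unknown.

\begin{condition}[Smoothness and positivity]\label{cnd:smooth}
For given $s,L>0$ and $0<\eta<1/2$, the functions $q,\mu_0,\mu_1$ take values in $[\eta,1-\eta]$ and are $s$-H\"older with constant $L$.
\end{condition}

For $s\le1$, the H\"older condition on $g$ is $|g(x)-g(x')|\le L\|x-x'\|_\infty^s$.
For $s>1$ and $k=\lceil s\rceil-1$, the partial derivatives of orders $1$ to $k$ must be bounded by $L$, and those of order $k$ must be $(s-k)$-H\"older with constant $L$.
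Let
\[
\mathcal R_n=\inf_{\hat\psi}\,\sup\,\{\E(\hat\psi-\psi)^2\}^{1/2},
\]
where the supremum is over all laws satisfying both conditions.
The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants that depend only on $(s,d,L,\eta)$, and $n$ is taken sufficiently large.

\begin{theorem}[Lower bound]\label{thm:lower}
Under Conditions~\ref{cnd:sampling} and~\ref{cnd:smooth}, $\mathcal R_n\gtrsim n^{-1/2}$.
If $s<d/4$, then
\[
\mathcal R_n\gtrsim \frac{n^{-3s/(2s+d)}}{\log n}.
\]
Both bounds hold even if it is known that $q\equiv1/2$.
\end{theorem}

A larger survey therefore cannot help, and the bounds also hold in any larger model, such as one with unknown covariate distributions.
The proof, in Appendix~\ref{app:lower}, adapts the moment matching method developed for $L_1$ norms by \cite{lepski1999} and \cite{cai2011}.
On each of many small cells we perturb $t$ in proportion to a number $x$, and $\pi$ in proportion to a number $z$.
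The exposure probabilities are then affine in $(x,xz)$, whereas $\psi$ contains the term $xz^2$, which is not a polynomial in $(x,xz)$.
Two priors can thus agree on many moments of everything the data measure and still disagree about $\psi$.
Each factor of $xz^2$ contributes an amplitude $n^{-s/(2s+d)}$.

\subsection{Attaining the bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Conditions~\ref{cnd:sampling} and~\ref{cnd:smooth} with $0<s\le1$,
\[
\mathcal R_n\lesssim
\begin{cases}
n^{-3s/(2s+d)}, & s<d/4,\\
n^{-1/2}, & s>d/4.
\end{cases}
\]
\end{theorem}

H\"older balls are nested, up to the value of $L$.
Applying Theorem~\ref{thm:upper} with a smaller $s$ therefore covers the case $s=d/4\le1$ and, for $d\le3$, every $s>1$.
Thus
\begin{equation}\label{eq:exponent}
\mathcal R_n=n^{-\min\{1/2,\;3s/(2s+d)\}+o(1)}
\qquad\text{whenever $s\le1$ or $d\le3$.}
\end{equation}

The estimator, constructed in Appendix~\ref{app:upper}, rests on an identity that holds for any two functions $\hat\pi$ and $\hat\pi'$:
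\begin{equation}\label{eq:identity}
\psi=\int\hat\pi\hat\pi'\,w(q)t+\int(1-\hat\pi-\hat\pi')\,w(q)u-\int w(q)\,t\,(\pi-\hat\pi)(\pi-\hat\pi').
\end{equation}
We take $\hat\pi$ and $\hat\pi'$ to be independent estimators, as in the double cross-fitting of \cite{newey2018}.
The first two terms are then smooth functionals of $(q,q_0,q_1)$.
The difficulty lies in the last term, because no estimator of $\pi$ is uniformly consistent.

We build $\hat\pi$ from increments between nested cubes.
Each increment is a determinant from which the unknown level of $\pi$ cancels exactly.
Its bias is therefore no larger in order than the local variation of $\pi$, even where the data say nothing about $\pi$.
The bias also decreases with a weak norm of $t$ on the cube, and that same norm bounds the weight which the cube receives in \eqref{eq:identity}.

\section{Examples}

Section~\ref{sec:regular} shows that the loss disappears if the outcome is sampled or the effect is known to be large.
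Sections~\ref{sec:strata} and~\ref{sec:harm} show that a loss persists with discrete matching variables and with effects of known sign.
The lower bounds are proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:smooth}.

\subsection{Case-cohort studies and large effects}\label{sec:regular}

\begin{proposition}[Regular designs]\label{prop:regular}
Assume Conditions~\ref{cnd:sampling} and~\ref{cnd:smooth} with $s\le1$.
Suppose that either (a) $(K,Y)$ is observed in a further independent simple random sample of size $n$, or (b) $|\tau|\ge\tau_0$ everywhere for a known $\tau_0>0$.
Then $\psi$ can be estimated with root mean squared error $O(n^{-1/2}+n^{-4s/(4s+d)})$, where in (b) the constant also depends on $\tau_0$.
\end{proposition}

Case (a) adds the outcome sample of the case-cohort example of \cite{schnell2024}.
Both designs identify $\psi$ at every law, but $4s/(4s+d)>3s/(2s+d)$ when $s<d/4$.
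With ten covariates and Lipschitz functions, for instance, error $n^{-2/7}$ is attainable with the outcome sample, and the optimal exponent without it is $1/4$.

\subsection{Matching on many strata}\label{sec:strata}

Let $K$ instead be uniform on $N$ strata in the population and in every sample, where $2\le N\le n/\log n$.
Let $q,\mu_0,\mu_1$ take arbitrary values in $[\eta,1-\eta]$.
The minimax error then satisfies
\begin{equation}\label{eq:strata}
\sqrt{\frac{N}{n\log N}}\;\lesssim\;\mathcal R_n\;\lesssim\;\sqrt{\frac Nn}.
\end{equation}
The upper bound is attained by plugging into Proposition~\ref{prop:id}, so that estimator can be improved by at most a factor of order $\sqrt{\log N}$.
Root-$n$ estimation is possible only if $N$ stays bounded.
With an outcome sample the error is $O(n^{-1/2}+N/n)$, so $N$ may grow like $\sqrt n$ at no cost in rate.

\subsection{Exposures known to be harmful}\label{sec:harm}

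Suppose that, in addition to Conditions~\ref{cnd:sampling} and~\ref{cnd:smooth}, it is known that $\tau\ge0$ everywhere.
For $s<d/4$, the minimax error is still at least of order $n^{-3s/(2s+d)}/(\log n)^2$.
The obstacle is the smallness of the effect, and knowledge of its sign does not remove it.

\section{Conclusion}

The two-sample example of \cite{schnell2024} extends to the marginal causal risk difference, and under arbitrary matching no other marginal contrast of risks is identified at every law.
For uniform covariates, and for $s\le1$ or $d\le3$, equation \eqref{eq:exponent} gives the exact exponent at which it can be estimated.
Two designs that both identify an effect can therefore differ by a power of the sample size.

Three questions remain open.
The bounds for $s<d/4$ differ by a logarithm.
For $s>1$ and $d\ge4$ we have no matching upper bound.
Finally, our estimator uses the covariate distributions and the smoothness $s$, and we do not know the cost of having to learn them.

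\clearpage
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{section}{0}
\setcounter{equation}{0}

\section{Proofs of the lower bounds}\label{app:lower}

Divide the covariate space into $N$ cells of probability $1/N$.
Let $\varphi(K)\in[0,1]$ have the same distribution on every cell, and put $\varphi_3=\E[\varphi(K)^3]$ and $\ell=\lceil\log 8N\rceil$.
Let $(I,\Gamma)$ be either $([-1,1],\ell)$ or $([0,1],2\ell^2)$.
For $0<\theta,\delta\le(1-2\eta)/4$, $x_j\in I$, and $z_j\in[-1,1]$, define on cell $j$
\begin{equation}\label{eq:family}
q=\tfrac12,\quad t=\theta x_j\varphi,\quad \pi=\tfrac12+\delta z_j\varphi,\quad \mu_a=\pi+(2a-1)\,2\pi(1-\pi)t.
\end{equation}
The risks lie in $[\eta,1-\eta]$.
Bayes' theorem gives $q_1=\frac12+(1-\pi)t$ and $q_0=\frac12-\pi t$, so $t$ and $\pi$ have their earlier meanings.
Also $\tau=\theta x_j\varphi-4\theta\delta^2x_jz_j^2\varphi^3$ and $|\tau|\le\theta$.

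\begin{lemma}[Indistinguishable mixtures]\label{lem:mix}
If $8e^3n\theta^2\le N\ell$ and $\delta^2\varphi_3\ge3\Gamma/\sqrt N$, then every estimator has worst-case root mean squared error at least $\theta\delta^2\varphi_3/(2\Gamma)$ over the family \eqref{eq:family}.
\end{lemma}

\begin{proof}
The inequalities of Bernstein and Markov \citep[Chapter~4]{devore1993} give $|P'(0)|\le\Gamma\max_I|P|$ for every polynomial $P$ of degree at most $\ell$, for the first and second choices of $(I,\Gamma)$ respectively.
By the Hahn--Banach and Riesz theorems, there is a signed measure $\alpha$ on $I$ with total variation $\|\alpha\|\le\Gamma$ and $\int P\,d\alpha=P'(0)$ for all such $P$.
Let $\beta$ put masses $1,-2,1$ at $-1,0,1$.
The product $\alpha\otimes\beta$ has mass zero and total variation $4\|\alpha\|$, so it equals $2\|\alpha\|(\Pi_+-\Pi_-)$ for probability measures $\Pi_\pm$.
These satisfy
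\begin{equation}\label{eq:moments}
\int x^kz^i\,d(\Pi_+-\Pi_-)=0\quad(0\le i\le k\le\ell),
\qquad
\int xz^2\,d(\Pi_+-\Pi_-)\ge\frac1\Gamma.
\end{equation}
Indeed, $\beta$ annihilates $z^i$ if $i\le1$, and otherwise $k\ge2$ and $\alpha$ annihilates $x^k$.
The second integral is $1/\|\alpha\|$.

Draw the pairs $(x_j,z_j)$ independently, either all from $\Pi_+$ or all from $\Pi_-$.
The survey and all covariates have the same law under both priors, and given the covariates the cells are independent.
Consider a cell containing $m$ cases and controls in total.
Relative to fair coins, their exposures have likelihood $\prod_i\{1+(2A_i-1)f_i\}$, where
\[
f_i=2q_{Y_i}(K_i)-1=\pm\theta x\varphi(K_i)-2\theta\delta xz\varphi(K_i)^2,\qquad |f_i|\le2\theta.
\]
Expand the product over subsets $H$ of these subjects.
By \eqref{eq:moments}, $\prod_{i\in H}f_i$ has the same mean under both priors if $|H|\le\ell$.
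The functions $\prod_{i\in H}(2A_i-1)$ are orthonormal, so the total variation distance between the two mixtures in this cell is at most $\{\sum_{k>\ell}\binom mk(2\theta)^{2k}\}^{1/2}$.

Since $m$ is binomial with parameters $2n$ and $1/N$, we have $\E\binom mk\le(2n/N)^k/k!$.
By Jensen's inequality and $k!\ge(k/e)^k$, the total variation distance for the whole data set is at most
\[
N\Big\{\sum_{k>\ell}\frac{(8n\theta^2/N)^k}{k!}\Big\}^{1/2}
\le N\Big\{\sum_{k>\ell}e^{-2k}\Big\}^{1/2}\le Ne^{-\ell}\le\frac18.
\]

The two prior means of $\psi$ differ by at least $\Delta=4\theta\delta^2\varphi_3/\Gamma$.
Under each prior, $\psi$ has variance at most $\theta^2/N$, so it is within $\Delta/4$ of its mean with probability at least $8/9$.
The test that picks the prior whose mean is nearer to $\hat\psi$ has error probabilities summing to at least $7/8$.
Hence the two probabilities of $|\hat\psi-\psi|\ge\Delta/4$ sum to at least $7/8-2/9>1/2$.
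One of them exceeds $1/4$, and the worst-case root mean squared error is at least $\Delta/8$.
\end{proof}

\paragraph{Theorem~\ref{thm:lower} and Section~\ref{sec:harm}.}
For the root-$n$ bound, take $q\equiv\pi\equiv1/2$ and compare $t\equiv0$ with $t\equiv c/\sqrt n$ for a small constant $c$.
The values of $\psi$ differ by $c/\sqrt n$ and the Kullback--Leibler divergence is $O(c^2)$, so Le Cam's two-point argument applies.

For $s<d/4$, use $N=h^{-d}$ cubes of side $h=1/\lceil n^{1/(2s+d)}\rceil$.
On each, let $\varphi$ be a rescaled copy of a fixed nonzero smooth bump supported in the interior, and take $\theta=\delta=ch^s$.
On each cube, $\mu_a-1/2$ is $ch^s$ times a compactly supported function of the rescaled coordinates whose derivatives of each order are uniformly bounded.
Thus Condition~\ref{cnd:smooth} holds for small $c$.
The first hypothesis of Lemma~\ref{lem:mix} holds because $n\theta^2/N\le c^2$.
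The second holds for large $n$ because $2s<d/2$.
The resulting bound is of order $h^{3s}/\Gamma$.
The choice $I=[-1,1]$ proves the theorem, and the choice $I=[0,1]$, for which $\tau\ge0$, proves the claim of Section~\ref{sec:harm}.

\paragraph{The lower bound in \eqref{eq:strata}.}
Take $\varphi\equiv1$, $I=[-1,1]$, $\delta=(1-2\eta)/4$, and $\theta=c(N\ell/n)^{1/2}$ with $c$ small.
Lemma~\ref{lem:mix} applies once $N$ exceeds a constant.
For smaller $N$, the root-$n$ bound suffices.

\section{Estimation of smooth functionals}\label{app:smooth}

From now on $s\le1$.
The functions $q,q_0,q_1,\pi,t,u,w(q)$ are bounded and $s$-H\"older with bounded constants.

A dyadic cube $B$ of level $j$ has side $2^{-j}$ and volume $|B|$.
Write $\D_m(B)$ for its $2^{md}$ subcubes of level $j+m$, and $g_B$ for the average of a function $g$ on $B$.
For a random variable, $\|\cdot\|_2$ is the root mean square.
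Let $J$ be the least integer with $2^{J(2s+d)}\ge n$, and put
\begin{gather*}
\eps=2^{-Js},\qquad a_j=(2^{jd}/n)^{1/2},\qquad \nu=n^{-4s/(4s+d)},\\
r_*=\max(n^{-1/2},\nu),\qquad r=\max(n^{-1/2},\eps^3).
\end{gather*}
Then $a_J\asymp\eps\asymp n^{-s/(2s+d)}$, $\eps^4\lesssim\nu\lesssim\eps$, and $r_*\lesssim r$.

We split each sample into a fixed number of folds whose sizes are independent Poisson variables with mean $n'=cn$, as if unlimited subjects were available.
For small $c$, the $n$ subjects suffice except with exponentially small probability.
Reporting $0$ when they do not, and otherwise truncating the final estimate to $[-1,1]$, adds at most an exponentially small term to the error.

In each fold, estimate $q_B$ by the number of exposed survey subjects in $B$ divided by $n'|B|$.
Estimate the averages of $q_0$ and $q_1$ in the same way, and that of $\pi$ if there is an outcome sample.
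Differences give $\hat t_B$ and $\hat u_B$.
These estimates are unbiased, have variance $O(a_j^2)$ at level $j$, and are independent across folds and across disjoint cubes.
At level $J$, their errors divided by $\eps$ have bounded moments of every order.
Each independent copy below uses fresh folds, but the same folds serve for all cubes.

The next lemma is a version of the third-order Haar method of \cite{kerkyacharian1996}.

\begin{lemma}[Smooth functionals]\label{lem:smooth}
Let $g=(q,q_0,q_1)$, with $\pi$ appended if there is an outcome sample.
Let $F$ and its derivatives up to order four be bounded.
Let $\chi$ be a random function, computed from other folds, that is constant on cubes of level $J$.
Then $\int\chi F(g)$ can be estimated with mean squared error $O(r_*^2\,\E\int\chi^2)$, where the constant also depends on $F$.
\end{lemma}

\begin{proof}
It suffices to estimate $F(g)_B$, for each $B$ of level $J$, by a statistic $\hat F_B$ of the data in $B$ with bias $O(r_*)$ and variance $O(2^{Jd}r_*^2)$.
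The required estimator is then $\sum_B|B|\chi_B\hat F_B$.

Let $\tilde g$ be a pilot estimate of $g_B$ with coordinates truncated to $[0,1]$, and put $\Xi=1+|\tilde g-g_B|/\eps$.
Then $|g-\tilde g|\lesssim\Xi\eps$ on $B$.
Let $m_1=0$, and for $k=2,3$ let $m_k\ge0$ be the least integer with $\eps^k4^{-m_ks}\le\nu$.
Using three more folds, set
\[
\hat F_B=F(\tilde g)+\sum_{k=1}^3\frac1{k!}\avg_{C\in\D_{m_k}(B)}F^{(k)}(\tilde g)\big[\hat g^{(1)}_C-\tilde g,\dots,\hat g^{(k)}_C-\tilde g\big].
\]
Given the pilot, its mean is the average over $B$ of the cubic Taylor polynomial of $F(g)$ about $\tilde g$, with $g$ replaced by $g_C$ in each term.
The replacement does not change the linear term.
Since $g-g_C$ averages to zero on $C$, it changes the term of order $k\ge2$ by $O((\Xi\eps)^{k-2}\eps^24^{-m_ks})$.
The Taylor remainder is $O(\Xi^4\eps^4)$.
The conditional bias is therefore $O(\Xi^4\nu)$, which controls both the bias and the variance of the conditional mean.

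With $a=a_{J+m_k}$, the term of order $k$ has conditional variance
\[
O\big(2^{-m_kd}(a^2+a^{2k})\big)=O\big(2^{Jd}n^{-1}(1+a^{2(k-1)})\big).
\]
If $m_k=0$, then $a\lesssim1$.
Otherwise $2^{m_kd}\asymp(\eps^k/\nu)^{d/(2s)}$, and the identity $\nu^{-d/(2s)}=n^2\nu^2$ gives $a^2\asymp n\nu^2\eps^{(k-2)d/(2s)}$.
Thus $a^2\asymp n\nu^2$ for $k=2$, and $a^4\asymp n\nu^2(\nu/\eps)^2\lesssim n\nu^2$ for $k=3$.
In every case the variance is $O(2^{Jd}r_*^2)$.
\end{proof}

\paragraph{Proposition~\ref{prop:regular}.}
In case (a), $\tau=w(q)\pi(q_1-q)$.
In case (b), $|t|$ is bounded below by \eqref{eq:basic}, and $\tau=w(q)u(t-u)/t$.
Each expression is smooth near a compact set containing all possible values of $g$.
Multiply it by a smooth cutoff to obtain $F$, and apply Lemma~\ref{lem:smooth} with $\chi\equiv1$.

\paragraph{The upper bounds of Section~\ref{sec:strata}.}
The estimates of $g$ in each stratum have mean squared error $O(N/n)$.
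After truncating the estimate of $q$ to $[\eta,1-\eta]$, the Lipschitz property of the identifying formula gives the upper bound in \eqref{eq:strata}.
With an outcome sample and $F$ as in case (a), the estimates $F(\tilde g)+F'(\tilde g)(\hat g-\tilde g)$ are independent across strata, and each has bias and variance $O(N/n)$.
Their average has error $O(N/n+n^{-1/2})$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We construct an estimator with root mean squared error $O(r)$.

\subsection{Tuning constants}

For $0\le j\le J$, put
\[
M_j=\lceil7(J-j)/4\rceil,\qquad \zeta_j^2=a_j^2\sum_{m=0}^{M_j}2^{m(d/2-2\sigma)},
\]
where $\sigma$ is chosen as follows.
If $s>d/4$, fix $d/4<\sigma<\min(s,d/2)$ and $0<\kappa<\min(s,2s-d/2)$, and set
\[
\lambda_j=a_j2^{\kappa j},\qquad \omega_j=2^{-\kappa j}.
\]
If $s<d/4$, fix $0<\sigma<s$ and $\kappa>0$ with $\min(d/16,3s/4)+7\sigma/4\ge2s+2\kappa$.
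This is possible because the inequality is strict at $(\sigma,\kappa)=(s,0)$.
Then set
\[
\lambda_j=\eps\,2^{-(2s+\kappa)(J-j)},\qquad \omega_j=2^{-js}+2^{-\kappa(J-j)}.
\]
In both cases $\sigma<\min(s,d/2)$, $\lambda_j\asymp\lambda_{j-1}$, $\omega_j\asymp\omega_{j-1}$, and
\begin{gather}
2^{-M_j\sigma-(j+M_j)s}\lesssim\lambda_j,\qquad a_j\le\zeta_j\lesssim\omega_j\lambda_j,\qquad 2^{-js}\le\omega_j,\label{eq:T1}\\
\sum_j\omega_j\lesssim1,\qquad \sum_j4^{-js}\lambda_j\lesssim r,\qquad \sum_j2^{-jd/2}\lambda_j\omega_j\max_{l\ge j}\omega_l\lesssim r.\label{eq:T2}
\end{gather}
To check these, write $i=J-j$.
Then $a_j\asymp\eps2^{-id/2}$, and the first quantity in \eqref{eq:T1} is at most $\eps2^{-i(3s+7\sigma)/4}$.

If $s>d/4$, then $(3s+7\sigma)/4>d/2$ and $\zeta_j\asymp a_j$, which gives \eqref{eq:T1}.
The last two sums in \eqref{eq:T2} have terms $n^{-1/2}2^{j(d/2+\kappa-2s)}$ and $n^{-1/2}2^{-\kappa j}$, both geometrically decreasing.

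If $s<d/4$, then $\zeta_j\asymp\eps2^{-i(d/16+7\sigma/4)}$, and the choice of $\sigma$ and $\kappa$ gives \eqref{eq:T1}.
Also $4^{-js}\lambda_j=\eps^32^{-\kappa i}$ and $2^{-jd/2}\le4^{-js}$, which gives \eqref{eq:T2}.

\subsection{A weak norm}

For bounded functions on a cube $B$, define
\[
\langle f,g\rangle_{B,M}=\sum_{m=0}^M4^{-m\sigma}\avg_{C\in\D_m(B)}f_Cg_C,\qquad \|f\|_B^2=\langle f,f\rangle_{B,\infty}.
\]
Let $[g]_B$ be the least $\gamma$ such that $|g|\le\gamma$ on $B$ and, for all $m\ge0$, the oscillation of $g$ on each $C\in\D_m(B)$ is at most $\gamma2^{-ms}$.

\begin{lemma}[Weak norm]\label{lem:norm}
For $B$ of level $j\le J$ in (iii), and of any level in (i) and (ii):
\begin{enumerate}
\item[(i)] $\avg_{C\in\D_m(B)}\|f\|_C^2\le4^{m\sigma}\|f\|_B^2$;
\item[(ii)] $|(gf)_B|\le\|gf\|_B\lesssim[g]_B\|f\|_B$;
\item[(iii)] $\|t\|_B^2\lesssim\langle t,t\rangle_{B,M_j}+\lambda_j^2$.
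\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by shifting the index of summation.

For (ii), the first inequality is the term $m=0$ of the norm.
Let $g_m$ equal $g_C$ on each $C\in\D_m(B)$, with $g_{-1}=0$.
Then $g=\sum_m(g_m-g_{m-1})$ uniformly, and the $m$th term is constant on each such $C$ and is $O([g]_B2^{-ms})$.
As $\avg_Cf_C^2\le4^{m\sigma}\|f\|_B^2$ and $\sigma<s$, we obtain $|(gf)_B|\lesssim[g]_B\|f\|_B$.
Applying this on $C\in\D_m(B)$ to $g-g_C$ gives
\[
|(gf)_C|\lesssim[g]_B\big(|f_C|+2^{-ms}\|f\|_C\big).
\]
Square, average over $C$, use (i), and sum with weights $4^{-m\sigma}$.

For (iii), each $t_C$ with $C\in\D_m(B)$ and $m>M_j$ is within $O(2^{-(j+M_j)s})$ of the average of $t$ on the ancestor of $C$ in $\D_{M_j}(B)$.
The terms with $m>M_j$ therefore sum to at most a constant times the term $m=M_j$, plus $O(4^{-M_j\sigma-(j+M_j)s})$.
Now use \eqref{eq:T1}.
\end{proof}

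\subsection{Increments of the prevalence}

For $B$ of level $j\le J$, put
\[
D_B=\langle t,t\rangle_{B,M_j},\quad U_B=\langle t,u\rangle_{B,M_j},\quad \Theta_B^2=D_B+\lambda_j^2,\quad \rho_B=\frac{\lambda_j}{\lambda_j+\|t\|_B}.
\]
Define the reference value $p(B)=U_B/D_B$ if $D_B\ge\lambda_j^2$, and $p(B)=\pi_B$ otherwise.
If $c$ is any value of $\pi$ on $B$, then $[\pi-c]_B\lesssim2^{-js}$.
Since $u=\pi t$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:norm} give
\begin{equation}\label{eq:reference}
|U_B-cD_B|=|\langle t,(\pi-c)t\rangle_{B,M_j}|\lesssim2^{-js}\Theta_B^2,\qquad |p(B)-c|\lesssim2^{-js}.
\end{equation}
Let $\Delta_B=p(B)-p(P)$, where $P$ is the parent of $B$, and let $\Delta_B=p(B)$ at level $0$.

\begin{lemma}[Increments]\label{lem:increments}
There are estimators $\hat\Delta_B$, each using only data in the parent of $B$ (in $B$ itself at level $0$), such that
\[
|\E\hat\Delta_B-\Delta_B|\lesssim2^{-js}\rho_B,\qquad \|\hat\Delta_B-\Delta_B\|_2\lesssim\omega_j\rho_B.
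\]
\end{lemma}

\begin{proof}
We drop subscripts where possible.
Form unbiased estimators $\hat D$ and $\hat U$ by estimating the two factors of each product $t_Ct_C$ or $t_Cu_C$ from two different folds.
The average of these products over $\D_m(B)$ has variance
\[
O\Big(a_j^2\avg_C(t_C^2+u_C^2)+a_j^42^{md}\Big).
\]
Sum the standard deviations with weights $4^{-m\sigma}$ and use $\|u\|_B\lesssim\|t\|_B\lesssim\Theta$.
It follows that $\hat D$ and $\hat U$ have standard deviation $O(a_j\Theta+\zeta_j^2)=O(\zeta_j\Theta)$.

Let $R=1/\max(\lambda^2,\hat D^{(1)},\hat D^{(2)},\hat D^{(3)})$, using three further independent copies of $\hat D$.
We claim that
\begin{equation}\label{eq:R}
\|RD-1\|_2\lesssim\lambda/\Theta,\qquad \|R\|_2\lesssim\Theta^{-2}.
\end{equation}
If $D<\lambda^2$, this follows from $R\le\lambda^{-2}$ and $\Theta\asymp\lambda$.
Suppose $D\ge\lambda^2$, so that $\Theta^2\asymp D$.
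By Chebyshev's inequality, all three copies fall below $D/2$ with probability $O((\lambda^2/D)^3)$.
On that event $|RD-1|\le D/\lambda^2$, and off it $|RD-1|\le(2/D)\max_i|\hat D^{(i)}-D|$.
Each contributes $O(\lambda^2/D)$ to the mean square.
This proves the first bound, which implies the second.

Put $V_B=R\hat U$ and $W_B=R\hat D$.
For $c$ as in \eqref{eq:reference}, put $Z_B=V_B-cW_B$.
Then
\[
Z_B-(p(B)-c)=R\{\hat U-U-c(\hat D-D)\}+\{R(U-cD)-(p(B)-c)\}.
\]
The first term has mean zero and norm $O(\zeta_j/\Theta)$.
The second has norm $O(2^{-js}\lambda/\Theta)$: it equals $(RD-1)(p(B)-c)$ if $D\ge\lambda^2$, and otherwise \eqref{eq:reference} applies with $\Theta\asymp\lambda$.
Together with \eqref{eq:T1} and \eqref{eq:R}, this gives
\begin{equation}\label{eq:ZW}
\begin{gathered}
|\E Z_B-(p(B)-c)|\lesssim2^{-js}\frac{\lambda_j}{\Theta_B},\qquad
\|Z_B-(p(B)-c)\|_2\lesssim\omega_j\frac{\lambda_j}{\Theta_B},\\
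\|W_B-1\|_2\lesssim\frac{\lambda_j}{\Theta_B}.
\end{gathered}
\end{equation}
By Lemma~\ref{lem:norm}(iii), $\lambda_j/\Theta_B\lesssim\rho_B$.
At level $0$, the estimator $\hat\Delta_B=V_B=Z_B+cW_B$ therefore has the required properties.

At other levels, let asterisks denote copies from new folds, and define
\[
\hat\Delta_B=V_BW_P^*-W_BV_P^*=Z_BW_P^*-W_BZ_P^*.
\]
The second equality uses the same $c$ for $B$ and $P$, and is the cancellation on which the construction depends.
Lemma~\ref{lem:norm}(i) gives $\|t\|_B\lesssim\|t\|_P$, so $\lambda_{j-1}/\Theta_P\lesssim\rho_B$ as well.
The two factors of each product are independent.
Both claims now follow from \eqref{eq:reference} and \eqref{eq:ZW}, applied to $B$ and to $P$.
\end{proof}

Define $\hat\pi=\sum_B\hat\Delta_B1_B$, summing over all cubes of level at most $J$, and let $\hat\pi'$ be an independent copy.
The sum $p=\sum_B\Delta_B1_B$ telescopes, and equals $p(B)$ on each cube $B$ of level $J$.
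From now on, write $e=\pi-p$ and $f=w(q)t$.
By \eqref{eq:reference}, \eqref{eq:T2}, and Lemmas~\ref{lem:norm} and~\ref{lem:increments},
\begin{equation}\label{eq:bounds}
|e|\lesssim\eps,\qquad \sup_x\|\hat\pi(x)\|_2\lesssim1,\qquad \|f\|_B\lesssim\|t\|_B.
\end{equation}

\subsection{The remainder between cubes}

\begin{lemma}[Coarse remainder]\label{lem:coarse}
$\big\|\int f\{(\pi-\hat\pi)(\pi-\hat\pi')-e^2\}\big\|_2\lesssim r$.
\end{lemma}

\begin{proof}
Write $\hat\Delta_B-\Delta_B=\beta(B)+\xi(B)$, where $\beta(B)$ is the bias.
Put $\beta=\sum_B\beta(B)1_B$ and $\xi=\sum_B\xi(B)1_B$, and define $\xi'$ likewise from $\hat\pi'$.
The expression in braces is
\[
(\beta^2-2e\beta)+(\beta-e)(\xi+\xi')+\xi\xi'.
\]
On a cube $B$ of level $j$, let $G^B=-e+\sum_{C\subsetneq B}\beta(C)1_C$.
Then $[G^B]_B\lesssim2^{-js}$.
To see this, note that both parts are $O(2^{-js})$, and consider a subcube of level $l$.
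Only terms of level above $l$ vary on it, and they sum to $O(2^{-ls})$.
The oscillation of $e$ is also $O(2^{-ls})$, by \eqref{eq:bounds} if $l\le J$ and because $p$ is constant there if $l>J$.
Lemma~\ref{lem:norm} now gives
\begin{equation}\label{eq:pair}
\Big|\int_BfG^B\Big|\lesssim|B|\,2^{-js}\|t\|_B,\qquad \Big|\int_Bf\Big|\lesssim|B|\,\|t\|_B.
\end{equation}

We have $\beta^2-2e\beta=\sum_B\beta(B)\{\beta(B)+2G^B\}1_B$.
Since $\rho_B\|t\|_B\le\lambda_j$, this part contributes $O(\sum_j4^{-js}\lambda_j)=O(r)$.

The random parts are sums of a fixed number of expressions of two kinds:
\[
\sum_B\xi(B)\int_BfG^B
\qquad\text{and}\qquad
\sum_B\sum_{C\subseteq B}H(B)\,\xi(C)\int_Cf.
\]
Here $H(B)$ is $\beta(B)$ or $\xi'(B)$, the inclusion may be strict, and $\xi$ and $\xi'$ may be interchanged.
At a fixed level, the centered variables $\xi(C)$ fall into independent groups of at most $2^d$ siblings.
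Their variances therefore add, up to a constant factor.
In the first expression, level $j$ thus contributes a norm of $O(2^{-jd/2}\lambda_j\omega_j2^{-js})$.

In the second expression, $H$ is independent of $\xi$ and $\|H(B)\|_2\lesssim\omega_j\rho_B$.
Fix the levels $j$ of $B$ and $l\ge j$ of $C$, and condition on $H$.
By \eqref{eq:pair} and Lemma~\ref{lem:norm}(i), the mean square of these terms is at most a constant times
\[
\omega_j^2\omega_l^2\sum_B\rho_B^2\sum_{C\in\D_{l-j}(B)}|C|^2\|t\|_C^2
\;\le\;\omega_j^2\omega_l^2\lambda_j^2\,2^{-jd}\,2^{-(l-j)(d-2\sigma)}.
\]
Since $\sigma<d/2$, the norms sum over $l$ to $O(2^{-jd/2}\lambda_j\omega_j\max_{l\ge j}\omega_l)$.
By \eqref{eq:T1} and \eqref{eq:T2}, both kinds of expression have norm $O(r)$.
\end{proof}

\subsection{The remainder within cubes}

\begin{lemma}[Fine remainder]\label{lem:fine}
The quantity $\int fe^2$ can be estimated with root mean squared error $O(r)$.
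\end{lemma}

\begin{proof}
It suffices to estimate $(fe^2)_B$, for each $B$ of level $J$, from the data in $B$ with bias $O(r)$ and variance $O(2^{Jd}r^2)$.
Put $T=|t_B|+\eps$, and on $B$ define
\[
z=t_Bu-u_Bt=t\,(t_B\pi-u_B).
\]
We have $[t]_B\lesssim T$.
Also $t_B\pi(x)-u_B$ is the average of $t(y)\{\pi(x)-\pi(y)\}$ over $y\in B$, so $[t_B\pi-u_B]_B\lesssim T\eps$.
Hence $[z]_B\lesssim T^2\eps$.
The target $(fe^2)_B$ is $O(T\eps^2)$.

Take pilot estimates $\tilde t$ and $\tilde q$ of $t_B$ and $q_B$, truncated to $[-1,1]$ and $[\eta,1-\eta]$.
Put $\Xi=1+(|\tilde t-t_B|+|\tilde q-q_B|)/\eps$, and condition on the pilots.
If $|\tilde t|<\eps$, estimate the target by zero.
Then $T\lesssim\Xi\eps$, so the error is $O(\Xi\eps^3)$.

Otherwise $T\lesssim\Xi|\tilde t|$.
Let $m\ge0$ be the least integer with $|\tilde t|4^{-ms}\le\eps$.
For $C\in\D_m(B)$ let $\hat z_C=\hat t_B\hat u_C-\hat u_B\hat t_C$, using one new fold for $B$ and another for the cubes $C$.
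With an independent copy $\hat z'$, the estimator is
\[
\hat Q_B=w(\tilde q)\,\tilde t^{-3}\avg_{C\in\D_m(B)}\hat z_C\hat z'_C.
\]

Since $\avg_Cz_C^2=(z^2)_B+O(T^4\eps^24^{-ms})$, its conditional mean is
\[
w(\tilde q)\,\tilde t^{-3}(z^2)_B+O(\Xi^4\eps^3).
\]
If $|t_B|<\lambda_J$, the leading term and the target are both $O(\Xi^3T\eps^2)$, and $T\eps^2\lesssim r$ by \eqref{eq:T2}.
If $|t_B|\ge\lambda_J$, then $p(B)=u_B/t_B$ because $M_J=0$, and so $z=t_Bte$.
The leading term minus the target is then the average over $B$ of
\[
te^2\big\{w(\tilde q)\,t_B^2\,t/\tilde t^3-w(q)\big\}.
\]
Each of $t_B/\tilde t$, $t/\tilde t$, and $w(\tilde q)/w(q)$ is $1+O(\Xi\eps/|\tilde t|)$.
This average is therefore $O(T\eps^2\cdot\Xi^3\eps/|\tilde t|)=O(\Xi^4\eps^3)$.
In all cases the conditional bias is $O(\Xi^4r)$.

For the variance, regard $\hat z$ as a vector with inner product $\avg_Cy_Cy'_C$.
For a unit vector $y$, the variables $\avg_Cy_C\hat t_C$, $\avg_Cy_C\hat u_C$, $\hat t_B$, and $\hat u_B$ have mean $O(T)$ and variance $O(\eps^2)$.
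The covariance operator $\Sigma$ of $\hat z$ thus has norm $O(T^2\eps^2)$, and
\[
\operatorname{Var}\Big(\avg_C\hat z_C\hat z'_C\Big)=2\langle\E\hat z,\Sigma\,\E\hat z\rangle+\operatorname{tr}\Sigma^2\lesssim T^6\eps^4+2^{md}T^4\eps^4.
\]
As $2^{md}\lesssim(|\tilde t|/\eps)^{d/(2s)}$ and $\eps\le|\tilde t|\le1$, the conditional variance of $\hat Q_B$ is at most a constant times
\[
\Xi^6\eps^2(|\tilde t|/\eps)^{d/(2s)-2}\le\Xi^6\eps^2\max\big(1,\eps^{2-d/(2s)}\big)\asymp\Xi^6\,\frac{2^{Jd}}n\,\sqrt n\,r\le\Xi^62^{Jd}r^2.
\]
The moments of $\Xi$ are bounded, so averaging over the pilots proves the lemma.
\end{proof}

\subsection{The estimator}

Apply Lemma~\ref{lem:smooth} to the first two terms of \eqref{eq:identity}.
The functions $F$ are smooth cutoffs of $w(q)t$ and $w(q)u$, and the weights $\chi$ are $\hat\pi\hat\pi'$ and $1-\hat\pi-\hat\pi'$.
By independence and \eqref{eq:bounds}, both weights satisfy $\E\int\chi^2\lesssim1$, so both errors are $O(r_*)$.
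Add these two estimates and subtract the estimate of $\int fe^2$ from Lemma~\ref{lem:fine}.
By Lemma~\ref{lem:coarse}, the result $\hat\psi$ satisfies $\|\hat\psi-\psi\|_2\lesssim r$, uniformly over the model. \qed

\end{document}
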